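# Lower Bounds for Proximal-Type Algorithms with an Arbitrary Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the cost of approximating the least-norm fixed point of a $\varphi$-firmly nonexpansive mapping $T$ from an infinite-dimensional Hilbert space into its unit ball. The task is to find $x$ with $\|x-Tx\|\le\varepsilon$ whose norm exceeds that of the least-norm fixed point by at most $\varepsilon$. For every gauge $\varphi$, we prove a lower bound on the number of evaluations needed by any deterministic method. It is governed by the smallest relative increment of $\varphi$, and it is attained up to logarithmic factors and a constant rescaling of $\varepsilon$. Every exponent $a\ge1$ occurs, as do arbitrarily slow rates. Without the condition on the norm, the gauge becomes harmless: for self-mappings of the unit ball of a smooth, uniformly convex space that have a fixed point, one method succeeds without knowing $\varphi$, at a cost independent of $\varphi$.

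## 1. Introduction

Throughout, $X$ is a real smooth Banach space, $H$ is an infinite-dimensional real Hilbert space, and $B$ is the closed unit ball of the space in question. For a unit vector $u$, let $j(u)$ be its norming functional. In $H$ we identify $j(u)$ with $u$.

By a *gauge* we mean an increasing homeomorphism $\varphi$ of $[0,\infty)$. Its duality mapping is given by $J_\varphi(ru)=\varphi(r)j(u)$ for $r\ge0$ and $\|u\|=1$. A mapping $T$ is *$\varphi$-firmly nonexpansive* if
$$\langle Tx-Tx',J_\varphi Tx-J_\varphi Tx'\rangle\le\langle Tx-Tx',J_\varphi x-J_\varphi x'\rangle \tag{1}$$
for all $x,x'$ in its domain (see [1, 2]). Its fixed point set is denoted by $F(T)$.

Kuo and Sahu [3, Theorems 28 and 29] proved strong convergence of a shrinking projection method for such mappings. They allow every gauge and every uniformly convex space with a uniformly Gâteaux differentiable norm. For one mapping on the whole space, with anchor $0$ and no penalty term, the method starts from $C_1=X$ and reads
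$$x_n=\operatorname*{arg\,min}_{z\in C_n}\|z\|,\qquad C_{n+1}=\{z\in C_n:\langle z-Tx_n,J_\varphi x_n-J_\varphi Tx_n\rangle\le0\}. \tag{2}$$
Its limit is the fixed point $p_T$ of least norm, and $\|x_n\|\le\|p_T\|$ for all $n$. The scheme goes back to Takahashi, Takeuchi, and Kubota [4]. See also [5, 6], and see [7] for a recent account of operators associated with general gauges.

The theorems in [3] give no rate and treat all gauges alike. We ask how fast (2), or any replacement for it, can be. Let $\mathcal T_\varphi$ be the class of $\varphi$-firmly nonexpansive mappings $T:H\to B$. Call $x$ an *$\varepsilon$-solution* for $T$ if
$$\|x-Tx\|\le\varepsilon,\qquad \|x\|\le\|p_T\|+\varepsilon. \tag{3}$$
For fixed $T$, such points converge strongly to $p_T$ as $\varepsilon\to0$. Let $N_\varphi(\varepsilon)$ be the least number of evaluations with which a deterministic method finds an $\varepsilon$-solution for every $T\in\mathcal T_\varphi$. Put
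$$\omega_\varphi(\varepsilon)=\min_{\varepsilon\le s\le1}\frac{\varphi(s)-\varphi(s-\varepsilon)}{\varphi(s)}. \tag{4}$$
Our main result is that, for every gauge and $0<\varepsilon\le1/20$,
$$\frac{1}{140\,\omega_\varphi(20\varepsilon)}-1\ \le\ N_\varphi(\varepsilon)\ \le\ \frac{C}{\omega_\varphi(\varepsilon/3)}\,\log^2\frac{6}{\varepsilon\,\omega_\varphi(\varepsilon/3)}, \tag{5}$$
where $C$ is an absolute constant.

The closest earlier results concern $\varphi(t)=t$, for which $\omega_\varphi(\varepsilon)=\varepsilon$. In that case Halpern's iteration has residual $O(1/n)$ [8, 9], and Park and Ryu [10] proved an exactly matching lower bound; see also Diakonikolas [11]. We claim nothing new about that order. Dragomir et al. [12] obtained lower bounds for Bregman gradient methods by constructing the kernel together with the hard problem. In (5) the kernel is prescribed and arbitrary among those generated by gauges. We know of no earlier bounds of this kind for general gauges.

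Several ingredients are borrowed. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [13], together with the homogenization of monotone operators due to Andersen and Ye [14]. The upper bound uses regularization in the manner of Browder [15] and a bisection inside each proximal step, a device also used in [16].

Section 2 collects the tools. Section 3 constructs the hard resolvents, and Section 4 studies $\varphi$-firmly nonexpansive mappings along rays. Section 5 proves (5). It also shows that, when the second condition in (3) is dropped, one method with a single cost bound serves all gauges.

## 2. Preliminaries

We write $J$ for $J_\varphi$. In a representation $y=sv$, it is understood that $s=\|y\|$ and $\|v\|=1$.

**Lemma 1.** *Let $\psi$ be a gauge, $y=sv$, and $y'=s'v'$. In $X$,*
$$\langle y-y',J_\psi y-J_\psi y'\rangle\ge(s-s')(\psi(s)-\psi(s')). \tag{6}$$
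*In $H$,*
$$\langle y-y',J_\psi y-J_\psi y'\rangle=(s-s')(\psi(s)-\psi(s'))+\tfrac12\big(s\psi(s')+s'\psi(s)\big)\|v-v'\|^2. \tag{7}$$

*Proof.* Expand the left side. For (6), use $\langle v,j(v')\rangle\le1$ and $\langle v',j(v)\rangle\le1$. For (7), use $\langle v,v'\rangle=1-\frac12\|v-v'\|^2$. □

Part (a) of the next lemma is [17, Theorem 3.11], as quoted in [3, Lemma 7]. For the other parts see [18, Chapter II]. The normal cone operator of a convex set $K$ is denoted by $\mathcal N_K$.

**Lemma 2.** *Let $A$ be maximal monotone on $H$.*

*(a) $A+J_\psi$ is onto for every gauge $\psi$.*

*(b) If the domain $D(A)$ is bounded, then $A$ is onto.*

*(c) If $D(A)$ meets the interior of $B$, then $A+\mathcal N_B$ is maximal monotone.*

**Proposition 3.** *The members of $\mathcal T_\varphi$ are exactly the resolvents $T=(J+A)^{-1}J$ of maximal monotone operators $A$ with $D(A)\subset B$. Each such $T$ is continuous, and $F(T)=A^{-1}0$ is nonempty, closed, and convex. If $x_n$ is an $\varepsilon_n$-solution for $T$ and $\varepsilon_n\to0$, then $x_n\to p_T$.*

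*Proof.* By Lemma 2(a) and (7), such a resolvent is everywhere defined and single-valued. It satisfies (1) because $A$ is monotone.

Conversely, given $T\in\mathcal T_\varphi$, the graph $A=\{(Tx,Jx-JTx):x\in H\}$ is monotone by (1). Suppose that $(y,a)$ is monotonically related to $A$, and choose $x$ with $Jx=Jy+a$. Then $\langle y-Tx,JTx-Jy\rangle\ge0$, so $y=Tx$ and $(y,a)\in A$. Thus $A$ is maximal. Its zero set is therefore closed and convex, and it is nonempty by Lemma 2(b).

Continuity follows from (7), since the right side of (1) is at most $2\|Jx-Jx'\|$.

For the last assertion, $Jx_n-JTx_n\to0$ because $J$ is uniformly continuous on bounded sets. By maximality, every weak cluster point of $\{x_n\}$ is a zero of $A$. Since $\limsup\|x_n\|\le\|p_T\|$, the sequence converges to $p_T$ weakly, and then strongly. □

**Definition 4.** A *method with $n$ evaluations* chooses $x_1$ and, for $k=1,\dots,n$, chooses $x_{k+1}$ as an arbitrary function of $Tx_1,\dots,Tx_k$. Its output is $x_{n+1}$. Only evaluations of $T$ are counted, and they are exact. A method may depend on $\varepsilon$ and, unless we say otherwise, on $\varphi$.

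## 3. Resolvents with a Hidden Fixed Point

In this section we assume that
$$0<\delta\le\tfrac12,\qquad \varphi(1)=1,\qquad \varphi(1-\delta)\ge\tfrac12. \tag{8}$$
We answer all queries with points of a spherical cap, adding a small outward drift. A fixed point is then placed on the base of the cap.

**Proposition 5.** *Fix a method with $N-1$ evaluations and a unit vector $e_0\in H$, and put $\beta=1/(16N)$. There is $T\in\mathcal T_\varphi$ with $\|p_T\|\le1-\delta/4$ for which the output $x$ and its image $y=Tx$ have the following properties.*

*(i) $\langle y,e_0\rangle\ge1-\delta/2$.*

*(ii) If $\|y\|<1$, then $Jx-Jy=w-\beta'e_0$, where $w\perp y$, $\|w\|^2\le\beta/4$, and $\beta'\ge\beta$.*

*Proof.* Set
$$c=1-\delta/2,\qquad h=\sqrt{2\delta\beta},\qquad K=\{y\in B:\langle y,e_0\rangle\ge c\}.$$
We treat the output $x_N$ as one more query.

*Step 1. The answers.* When $x_k$ has been chosen, take a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},x_1,\dots,x_k$. Put
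$$E_k=\operatorname{span}\{e_0,\dots,e_k,x_1,\dots,x_k\},\qquad \Delta_k=\operatorname{conv}\{e_1,\dots,e_k\}.$$
Define a linear operator on the span of the $e_i$ with $i\ge1$ by $Le_i=e_i+2\sum_{1\le l<i}e_l$. On this span,
$$\langle L\pi,\pi\rangle=\Big(\sum_i\langle\pi,e_i\rangle\Big)^2. \tag{9}$$
For $\pi\in\Delta_k$, define the skew operator
$$S_\pi y=\frac h2\big(\langle y,\pi\rangle e_0-\langle y,e_0\rangle\pi\big).$$
Its norm is at most $h/2$.

The Hartman–Stampacchia theorem [19] says that a continuous vector field $V$ on a nonempty compact convex subset of a Euclidean space has a point $\xi$ with $\langle V(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'$ in the set. Apply it on $(K\cap E_k)\times\Delta_k$ to
$$V(y,\pi)=\big(Jy+S_\pi y-\beta e_0-Jx_k,\ \ y-h\langle y,e_0\rangle L\pi\big).$$
Call the solution $(y_k,\pi_k)$ and return $y_k$ to the method. With $t_k=\langle y_k,e_0\rangle$, the first component gives
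$$a_k:=Jx_k-Jy_k=S_{\pi_k}y_k-\beta e_0+n_k,\qquad n_k=\lambda_ky_k-\nu_ke_0. \tag{10}$$
Here $\lambda_k,\nu_k\ge0$ are Lagrange multipliers, with $\lambda_k=0$ if $\|y_k\|<1$ and $\nu_k=0$ if $t_k>c$. In particular $n_k\in\mathcal N_K(y_k)$. The second component gives
$$\langle q_k,\pi-\pi_k\rangle\ge0\quad(\pi\in\Delta_k),\qquad\text{where } q_k=y_k-ht_kL\pi_k. \tag{11}$$

*Step 2. Inequality (11) holds for all $\pi\in\Delta_N$, and $\langle y_k,\pi_k\rangle\le ht_k$.* Since $Jx_k\perp e_k$, the $e_k$-component of (10) reads
$$\Big(\frac{\varphi(\|y_k\|)}{\|y_k\|}+\lambda_k\Big)\langle y_k,e_k\rangle=\frac{ht_k}{2}\langle\pi_k,e_k\rangle.$$
The factor in parentheses is at least $1/2$ by (8). Also $\langle L\pi_k,e_k\rangle=\langle\pi_k,e_k\rangle\ge0$. Hence $\langle q_k,e_k\rangle\le0$, and (11) yields $\langle q_k,\pi_k\rangle\le0$. By (9), this is the second assertion. For $i>k$ we have $e_i\perp E_k$, so $\langle q_k,e_i\rangle=0\ge\langle q_k,\pi_k\rangle$. This proves the first assertion.

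*Step 3. The pairs $(y_k,a_k)$ form a monotone set.* The terms $-\beta e_0$ cancel in differences, and $\mathcal N_K$ is monotone. For the remaining terms, skewness and Step 2 give
$$\begin{aligned}
\langle y_i-y_k,S_{\pi_i}y_i-S_{\pi_k}y_k\rangle&=\frac h2\big(t_i\langle y_k,\pi_i-\pi_k\rangle+t_k\langle y_i,\pi_k-\pi_i\rangle\big)\\
&\ge-\frac{h^2t_it_k}{2}\langle L(\pi_i-\pi_k),\pi_i-\pi_k\rangle .
\end{aligned}$$
The last expression is zero by (9).

*Step 4. The fixed point.* Put $p=c\big(e_0+2h\sum_{i=1}^Ne_i\big)$. Since $4h^2N=\delta/2$,
$$\|p\|\le(1-\delta/2)(1+\delta/4)\le1-\delta/4 .$$
Thus $p\in K$. By (10), Step 2, and $c\ge3/4$,
$$\begin{aligned}
\langle y_k-p,a_k\rangle&\ge\frac{hc}{2}\big(2ht_k-\langle y_k,\pi_k\rangle\big)-\beta(t_k-c)\\
&\ge\frac{h^2c^2}{2}-\frac{\beta\delta}{2}=\beta\delta\Big(c^2-\frac12\Big)\ge0 .
\end{aligned}$$
So $(p,0)$ and the pairs $(y_k,a_k)$ lie in the graph of some maximal monotone operator $A_0$. By Lemma 2(c), $A=A_0+\mathcal N_B$ is maximal monotone, and its graph contains the same pairs.

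The resolvent $T$ of $A$ belongs to $\mathcal T_\varphi$ and satisfies $Tp=p$ and $Tx_k=y_k$ for $k\le N$. Run on $T$, the method therefore outputs $x_N$. Property (i) holds because $y_N\in K$. Property (ii) follows from (10), since $h^2/4\le\beta/4$. □

**Proposition 6.** *If the output in Proposition 5 is a $(\delta/10)$-solution for $T$, then*
$$1-\varphi(1-\delta)\ge\frac1{140N}.$$

*Proof.* By (3) and (i), both $\|x\|$ and $\|y\|$ lie in $[1-\delta,1)$, so (ii) applies. Put $\rho=\varphi(\|x\|)\ge1/2$ and $\sigma=\varphi(\|y\|)$. The angle $\theta$ between $x$ and $y$ is acute, and $\sin\theta\le\|x-y\|/\|y\|\le1/15$. The components of (ii) along $y$ and orthogonal to $y$ give
$$\sigma-\rho\cos\theta\ge\tfrac34\beta',\qquad \rho\sin\theta\le\|w\|+\beta'. \tag{12}$$
Multiply the second inequality by $\sin\theta$ and use $\|w\|\sin\theta\le\|w\|^2/(2\rho)+\frac12\rho\sin^2\theta$. This gives
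$$\rho(1-\cos\theta)\le\rho\sin^2\theta\le\frac{\|w\|^2}{\rho}+\frac{2\beta'}{15}\le\Big(\frac12+\frac2{15}\Big)\beta'.$$
The first inequality of (12) now yields
$$1-\varphi(1-\delta)\ge\sigma-\rho\ge\frac7{60}\beta'\ge\frac{7}{960N}\ge\frac1{140N}.\qquad\square$$

## 4. $\varphi$-Firmly Nonexpansive Mappings along Rays

Let $T$ be $\varphi$-firmly nonexpansive on $B$ or on the whole space, and fix a unit vector $u$. For $r\ge0$ with $ru$ in the domain of $T$, write
$$T(ru)=sv,\qquad m=\langle T(ru),j(u)\rangle,\qquad \gamma=s-m\ge0 .$$
We regard $s$, $v$, $m$, and $\gamma$ as functions of $r$. Subscripts $\pm$ indicate their values at $r_\pm$.

**Lemma 7.** *If $r_-<r_+$, then*
$$(s_--s_+)\big(\varphi(s_-)-\varphi(s_+)\big)\le\big(\varphi(r_+)-\varphi(r_-)\big)(m_+-m_-). \tag{13}$$
*In particular, $m$ is nondecreasing. For $p\in F(T)$,*
$$\varphi(s)\big(\langle p,j(v)\rangle-s\big)\ge\varphi(r)\big(\langle p,j(u)\rangle-m\big). \tag{14}$$

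*Proof.* Inequality (13) follows from (1) and (6). Inequality (14) is (1) for the points $ru$ and $p$. □

Suppose now that $X$ is also uniformly convex, with modulus
$$\delta_X(t)=\inf\{1-\tfrac12\|x+y\|:x,y\in B,\ \|x-y\|\ge t\}.$$
For $0<\varepsilon\le1$, put
$$\kappa=\min\{\delta_X(\varepsilon/2),\ \varepsilon^2/32\}. \tag{15}$$

**Proposition 8.** *Let $T:B\to B$ be $\varphi$-firmly nonexpansive, with $T0\ne0$ and $p\in F(T)$. Suppose that a unit vector $u$ and a number $\ell>0$ with $\langle p,j(u)\rangle\ge\ell$ are given. With at most $5+\log_2(1/\varepsilon)$ evaluations, and without using $\varphi$ or $p$, one can produce either*

*(a) a point $x\in B$ with $\|x-Tx\|\le\varepsilon$, or*

*(b) a unit vector $u'$ with $\langle p,j(u')\rangle\ge\ell+\kappa$.*

*Proof.* Put $P=\langle p,j(u)\rangle$ and $t=\ell+\kappa$. By (14) and $T0\ne0$, we have $s>0$ for all $r\in[0,1]$. We use two observations.

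(I) *If $\gamma\ge\kappa$ and $(r-s)(t-s)\ge0$, then $u'=v$ satisfies (b).* Indeed, $P-m\ge t-s$, so (14) gives
$$\varphi(s)\big(\langle p,j(v)\rangle-s\big)\ge\varphi(r)(t-s)\ge\varphi(s)(t-s).$$

(II) *If $\gamma<\kappa$ and $|r-s|\le\varepsilon/2$, then $x=ru$ satisfies (a).* The point $w=sv+(1-s)u$ lies in $B$, and $\|u+w\|\ge\langle u+w,j(u)\rangle=2-\gamma$. Hence $\|sv-su\|=\|w-u\|<\varepsilon/2$.

Evaluate $T$ at radius $r_0=\min\{t,1\}$. If $s>r_0$, start from the interval $[t,1]$. Otherwise start from $[0,r_0]$. Bisection on the sign of $s-r$ produces, within the stated number of evaluations, radii satisfying
$$0<r_+-r_-\le\varepsilon/4,\qquad s_->r_-,\qquad s_+\le r_+ .$$

*Case 1: the initial interval is $[t,1]$.* If $\gamma_-\ge\kappa$, then (I) applies at $r_-$. Otherwise
$$r_-<s_-<m_-+\kappa\le m_++\kappa\le r_++\kappa,$$
and (II) applies at $r_-$.

*Case 2: the initial interval is $[0,r_0]$.* Here (I) or (II) applies at $r_+$ unless $s_+<r_+-\varepsilon/2$, which we now assume. Then $s_+<r_-<s_-$. Put
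$$g=s_--s_+\ge\varepsilon/4,\qquad M=m_+-m_-\ge0,\qquad d=P-s_+>0 .$$
Normalize the gauge so that $\varphi(r_-)=1$, and write $\varphi(r_+)=1+\lambda$ and $\varphi(s_-)=1+\nu$. Since $\varphi(s_+)\le1$, (13) gives $g\nu\le M\lambda$. Since $P-m_\pm\ge d$, (14) gives
$$\langle p,j(v_+)\rangle\ge P+\lambda d,\qquad \langle p,j(v_-)\rangle\ge s_-+\frac d{1+\nu}\ge P+g-\nu d .$$
The functional
$$\xi=\frac{g\,j(v_-)+M\,j(v_+)}{g+M}$$
is computed from the observations alone, and it has norm at most $1$. Because $g+M\le s_--m_-\le2$,
$$\langle p,\xi\rangle\ge P+\frac{g^2}{g+M}\ge P+\frac{\varepsilon^2}{32}\ge t .$$
By reflexivity there is a unit vector $u'$ with $j(u')=\xi/\|\xi\|$, and it satisfies (b). □

## 5. Complexity Theorems

**Theorem 9.** *For every gauge $\varphi$ and $0<\varepsilon\le1/20$,*
$$N_\varphi(\varepsilon)+1\ge\frac1{140\,\omega_\varphi(20\varepsilon)}.$$

*Proof.* We may assume that $\omega:=\omega_\varphi(20\varepsilon)\le1/2$. Let the minimum defining $\omega$ be attained at $R\in[20\varepsilon,1]$, and put
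$$\tilde\varphi(t)=\varphi(Rt)/\varphi(R),\qquad \delta=10\varepsilon/R .$$
Then $\tilde\varphi(1-\delta)\ge1-\omega$, so $\tilde\varphi$ satisfies (8).

For $\tilde T\in\mathcal T_{\tilde\varphi}$, the mapping $x\mapsto R\tilde T(x/R)$ belongs to $\mathcal T_\varphi$. A method that finds $\varepsilon$-solutions on $\mathcal T_\varphi$ with $N-1$ evaluations therefore yields one that finds $(\delta/10)$-solutions on $\mathcal T_{\tilde\varphi}$ at the same cost. By Propositions 5 and 6, $\omega\ge1/(140N)$. □

We next show that this bound is nearly attained.

**Theorem 10.** *There is an absolute constant $C$ such that, for every gauge $\varphi$ and $0<\varepsilon\le1/3$,*
$$N_\varphi(3\varepsilon)\le\frac C{\omega_\varphi(\varepsilon)}\log^2\frac2{\varepsilon\,\omega_\varphi(\varepsilon)}.$$

*Proof.* Let $T=(J+A)^{-1}J\in\mathcal T_\varphi$. Evaluate $T0=s_0v_0$, and output $0$ if $s_0\le\varepsilon$. Otherwise multiply $\varphi$ by a constant so that $\varphi(s_0)=1$. This changes neither $\mathcal T_\varphi$ nor $\omega_\varphi$. Put
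$$\mu=\frac{\omega_\varphi(\varepsilon)}2,\qquad \tau=\frac{\mu\varepsilon}{16},\qquad \eta=\frac{\varepsilon\tau^2}4,\qquad \bar\rho=\frac2{\mu\varepsilon},$$
$$\chi=\min\{(1-\mu)\varphi,\ 2/\mu\},\qquad \psi=\varphi-\chi=\max\{\mu\varphi,\ \varphi-2/\mu\}.$$
Then $\psi$ is a gauge, and $\psi\ge\mu\varphi\ge\mu\chi$.

*Step 1. The regularized problem.* By Lemma 2(a), there is $z\in B$ with $-J_\psi z\in Az$. For $y=Tx=sv$, the vector $g=Jx-\chi(s)v$ belongs to $(A+J_\psi)y$. Thus
$$\langle y-z,g\rangle\ge(s-\|z\|)\big(\psi(s)-\psi(\|z\|)\big)\ge0 . \tag{16}$$
Taking $x=0$ gives $\langle z,v_0\rangle\ge s_0$. The left side of (16) is then at most $\chi(s_0)(\|z\|-s_0)$, whence
$$\psi(\|z\|)\le\psi(s_0)+\chi(s_0)=1. \tag{17}$$

Call a unit vector $u$ *admissible* if $\langle z,u\rangle\ge s_0$. Let $u$ be admissible and $Jx=\rho u$, where $\rho\ge0$. If $s<s_0$, the left side of (16) is at most $\chi(s)(\|z\|-s)$, and so $\varphi(s)\ge\psi(\|z\|)\ge\mu$. In all cases, therefore,
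$$\varphi(s)\ge\mu,\qquad \chi(s)\ge\mu/2. \tag{18}$$

The function $Q_u(\rho)=\langle g,y\rangle$ is continuous, and each of its values costs one evaluation. Clearly $Q_u(0)<0$. By (16), $Q_u(\rho)\ge\langle g,z\rangle\ge\rho\varepsilon-2/\mu$, so $Q_u(\bar\rho)\ge0$.

*Step 2. The method.* Start with $u_1=v_0$. In round $k$, bisect $[0,\bar\rho]$ on the sign of $Q_{u_k}$ until the interval has length at most $\mu\eta^2/2$. Let $\tilde\rho_k$ be one of its endpoints, and put
$$x_k=J^{-1}(\tilde\rho_ku_k),\qquad Tx_k=\tilde s_ku_{k+1}.$$
Stop and output $x_k$ if $\|u_{k+1}-u_k\|\le2\tau$. A round costs $O(\log(1/(\mu\varepsilon)))$ evaluations.

Suppose that $u_k$ is admissible. For the analysis, choose an exact zero $\rho_k$ of $Q_{u_k}$ in the last interval. Let $y_k=s_kv_k$ and $g_k$ be the corresponding vectors. Apply (1) and (7) to the points determined by $\rho_k$ and $\tilde\rho_k$. The right side of (1) is at most $\frac12\mu\eta^2(s_k+\tilde s_k)$. Together with (18), this yields
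$$\|u_{k+1}-v_k\|\le\eta,\qquad |\tilde s_k-s_k|\le\varepsilon. \tag{19}$$
For the second inequality, note that otherwise the first term of (7) would be at least $2\mu^2\varepsilon>\mu\eta^2$, by (4).

Since $g_k\perp v_k$, the angle $\theta_k$ between $u_k$ and $v_k$ is acute, and
$$\rho_k\cos\theta_k=\chi(s_k),\qquad \|g_k\|=\chi(s_k)\tan\theta_k. \tag{20}$$
Put $P_k=\langle z,u_k\rangle$. By (16), $\langle z,g_k\rangle\le0$, and so
$$P_{k+1}\ge P_k/\cos\theta_k-\eta. \tag{21}$$
If the method does not stop in round $k$, then $\|v_k-u_k\|>\tau$ and $\cos\theta_k\le1-\tau^2/2$. Hence $P_{k+1}\ge P_k$. By induction, every direction used is admissible.

*Step 3. The number of rounds.* Put $b_k=\|g_k\|/s_k$. Consider a round $k\ge2$ in which the method does not stop, and write $g_i=b_is_iw_i$ with $\|w_i\|=1$ for $i=k-1,k$. The number $S=\sin\theta_k$ satisfies $S\ge\tau/2$, so $\eta/S\le\mu/100$.

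We have $u_k=\cos\theta_k\,v_k+Sw_k$ and $\|u_k-v_{k-1}\|\le\eta$. Therefore
$$\|v_k-v_{k-1}\|\ge\langle v_{k-1},w_k\rangle\ge S-\eta,$$
$$|\langle v_k,w_{k-1}\rangle|\le\|v_k-\cos\theta_k\,v_{k-1}\|\le S+\eta .$$
The monotonicity of $A$ and (7) give
$$\langle y_k-y_{k-1},g_k-g_{k-1}\rangle\ge\tfrac12s_{k-1}\psi(s_k)\|v_k-v_{k-1}\|^2 .$$
Divide by $s_ks_{k-1}$, and use $g_i\perp y_i$ and $\psi(s_k)\ge\mu b_ks_k\cot\theta_k$. We obtain
$$b_{k-1}(S+\eta)\ge b_k(S-\eta)+\frac{\mu\cos\theta_k}{2S}\,b_k(S-\eta)^2 .$$
Consequently,
$$b_{k-1}\ge(1-\mu/50)(1+0.48\,\mu\cos\theta_k)\,b_k. \tag{22}$$
If $\cos\theta_k\ge1/2$, then (22) gives $b_{k-1}\ge(1+\mu/5)b_k$. Otherwise $b_{k-1}\ge0.99\,b_k$, and (21) gives $P_{k+1}\ge\frac32P_k$. In both cases,
$$\frac{b_k}{P_{k+1}}\le\frac1{1+\mu/5}\cdot\frac{b_{k-1}}{P_k}.$$

By Lemma 7, $s_1\ge\langle T0,u_1\rangle>\varepsilon$, so $b_1/P_2\le\bar\rho/\varepsilon^2$. On the other hand, (18) and (20) give $b_k/P_{k+1}\ge\mu\tau/2$ in every round in which the method does not stop. It therefore stops after $O(\mu^{-1}\log(1/(\mu\varepsilon)))$ rounds.

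*Step 4. The output.* We omit the index of the last round and put $r=\|x\|$. Since $\|v-u\|\le3\tau$, we have $\tan\theta\le4\tau$. By (18) and (20),
$$\|g\|\le4\tau\chi(s),\qquad |\varphi(r)-\chi(s)|\le4\tau\chi(s)+\frac{\mu\eta^2}2\le\frac\mu2\chi(s). \tag{23}$$
In particular, $r\le s$. Monotonicity of $A$ at $y$ and $p_T$ gives $\psi(s)(s-\|p_T\|)\le\|g\|$. Hence
$$r\le s\le\|p_T\|+\varepsilon .$$

We claim that $r\ge s-\varepsilon$, and we may assume that $s\ge\varepsilon$. If $\chi(s)=(1-\mu)\varphi(s)$, then (23) and (4) give $\varphi(r)\ge(1-2\mu)\varphi(s)\ge\varphi(s-\varepsilon)$.

Suppose instead that $\chi(s)=2/\mu$. By (23) and (17), $\varphi(r)\ge1/\mu\ge\varphi(\|z\|)$, so $r\ge\|z\|$. Moreover $\psi(s)\ge2$, so (16) and (17) give $s-\|z\|\le\|g\|\le\varepsilon$. This proves the claim.

Finally, (19) yields $\|x-Tx\|\le|r-\tilde s|+2\tau\le3\varepsilon$. □

Theorems 9 and 10 together give (5).

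**Example 11.** For $\varphi(t)=t^{q-1}$ with $q>1$, we have $\omega_\varphi(\varepsilon)=1-(1-\varepsilon)^{q-1}$. Thus $N_\varphi(\varepsilon)$ has order $\varepsilon^{-1}$, up to a factor $\log^2(1/\varepsilon)$.

For $a\ge1$, let
$$\varphi(t)=1+\operatorname{sgn}(2t-1)\,|2t-1|^a .$$
Then $\omega_\varphi(\varepsilon)$ has order $\varepsilon^a$, and $N_\varphi(\varepsilon)$ has order $\varepsilon^{-a}$ up to the same factor. In particular, the polynomial gauge $1+(2t-1)^3$ forces exponent $3$.

**Corollary 12.** *(a) For every gauge, $\liminf_{\varepsilon\to0}\varepsilon N_\varphi(\varepsilon)>0$.*

*(b) For every positive sequence $\varepsilon_n\to0$, there is a gauge with $N_\varphi(\varepsilon_n)>n$ for all large $n$. For each such $n$, there is $T\in\mathcal T_\varphi$ for which the iterates (2) satisfy $\|x_k-Tx_k\|>\varepsilon_n$ for all $k\le n$.*

*Proof.* (a) With $k=\lfloor1/(2\varepsilon)\rfloor$, definition (4) gives $\varphi(1/2)\le(1-\omega_\varphi(\varepsilon))^k\varphi(1)$. So $\omega_\varphi(\varepsilon)=O(\varepsilon)$, and Theorem 9 applies.

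(b) After enlarging the $\varepsilon_n$ and discarding finitely many, we may assume that they decrease strictly and are at most $1/40$. By linear interpolation, choose a gauge with
$$\varphi(1)=1,\qquad \varphi(1-20\varepsilon_n)=1-\frac1{140(n+2)}.$$
Theorem 9 gives the first assertion. For the second, apply it to the method that outputs whichever of $x_1,\dots,x_n$ has the smallest residual, and recall that $\|x_k\|\le\|p_T\|$. □

The last theorem shows that these arbitrarily slow rates come from the condition on the norm in (3).

**Theorem 13.** *Let $X$ be smooth and uniformly convex, let $0<\varepsilon\le1$, and define $\kappa$ by (15). There is a method, depending only on $X$ and $\varepsilon$, with the following property. For every gauge $\varphi$ and every $\varphi$-firmly nonexpansive $T:B\to B$ with $F(T)\ne\emptyset$, it finds $x\in B$ with $\|x-Tx\|\le\varepsilon$ after at most*
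$$1+\kappa^{-1}\big(5+\log_2(1/\varepsilon)\big)$$
*evaluations. In a Hilbert space this is $O(\varepsilon^{-2}\log(2/\varepsilon))$, with an absolute constant.*

*Proof.* Fix $p\in F(T)$ and evaluate $T0=s_0v_0$. If $s_0\le\varepsilon$, output $0$. Otherwise (14), with $r=0$, gives $\langle p,j(v_0)\rangle\ge s_0>\kappa$. Apply Proposition 8 repeatedly, starting from $u=v_0$ and $\ell=s_0$. Each occurrence of alternative (b) raises $\ell$ by $\kappa$, while always $\ell\le\|p\|\le1$. So alternative (a) occurs within $1/\kappa$ applications. □

**Remark 14.** The mappings of Proposition 5 are resolvents of maximal monotone operators with bounded domain in a Hilbert space. They satisfy all hypotheses of [3, Theorems 28 and 29]. By Corollary 12, those theorems admit no rate for $\|x_n-Tx_n\|$ that is valid for all gauges, even with a constant depending on the gauge. The same holds for every deterministic replacement of (2) that uses one evaluation per step and keeps $\|x_n\|\le\|p_T\|$.

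**Remark 15.** We have not determined whether the logarithms in Theorem 10 are needed, whether its bound can be reached without knowing $\varphi$, or whether the bound in Theorem 13 is optimal. Theorem 9 is proved for deterministic methods only.
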